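# The Complexity of Fitting and Scoring Bow-Free Semi-Markovian Causal Networks over Discrete Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based algorithms learn causal Bayesian networks by comparing the maximized likelihoods of DAGs. For discrete data without latent confounders, these likelihoods are obtained by counting. This paper determines what confounders change, for every fixed bow-free semi-Markovian DAG, i.e., every DAG whose latent variables have no parent and two observed children not joined by an arc. The observed domains are part of the input and the latent domains are unrestricted. A known rule first prunes confounders that can be replaced by arcs. Deciding whether the DAG fits a dataset exactly is then polynomial if no confounder remains, NP-complete if some remain but no two share a child, and complete for the existential theory of the reals otherwise. The last case already occurs with three observed variables. Whenever a confounder remains, it is also NP-hard to approximate the log-likelihood or BIC score of $N$ records within $N^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$.

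## 1 Introduction

A causal Bayesian network consists of a directed acyclic graph (DAG) and of the conditional distribution of each node given its parents. Score-based methods learn the DAG by maximizing a penalized likelihood. With discrete, fully observed variables, the search among DAGs is hard (Chickering, 1996), but the score of any one DAG is easy to compute.

Latent confounders, i.e., unobserved common causes, remove this convenience. Gonzales and Valizadeh (2024) point to the lack of score-based methods for discrete data with confounders. They consider semi-Markovian models, in which a confounder has two children, and assume that no arc joins these children. Their algorithm never scores a graph containing a confounder. It scores confounder-free DAGs and infers confounders from triangles in the best one. They also note that some confounders can be traded for an arc.

This raises a basic question: which of these models can be scored directly? Existing methods use linear programs of exponential size when confounders do not overlap, and systems of polynomial equations when they do. It is natural to ask whether either cost can be avoided.

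We answer this for every graph of their class. The graph is fixed, the dataset and its domains form the input, and the confounders may have any number of values. After pruning the confounders that a simple rule turns into arcs, there are three cases.

1. No confounder is left. The model is scored by counting.
2. Some are left, and no two share a child. Deciding whether the model fits the data exactly is NP-complete.
3. Two of them share a child. The same problem is $\exists\mathbb R$-complete, i.e., as hard as deciding arbitrary systems of polynomial equations over the reals.

In the last two cases the score cannot even be approximated efficiently, unless P = NP. So the only models of the class with a tractable likelihood score are those that reduce to confounder-free DAGs. The third case includes the *triangle*, three variables confounded in pairs, which is a standard test case for causal compatibility methods. To our knowledge, no fixed graph with unrestricted latent variables was known to give an $\exists\mathbb R$-complete problem.

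Section 2 defines the models and reviews earlier work. Section 3 presents the classification and the steps leading to it. Section 4 draws the consequences for scores, and Section 5 concludes. Proofs are gathered in Appendix A.

## 2 Semi-Markovian Models and Their Scores

Let $\mathbf X_O$ and $\mathbf X_H$ be the sets of observed and latent variables. We write $\mathbf{Pa}(X)$ for the *observed* parents of $X$.

**Definition 1.** A DAG $G$ over $\mathbf X_O\cup\mathbf X_H$ is *semi-Markovian* if every latent node has no parent and exactly two children, both observed. Two children of the same latent node are *siblings*, written $A\leftrightarrow B$. Their confounder, assumed unique, is denoted by $L_{AB}$. The DAG is *bow-free* if no arc joins two siblings. A *hub* is a node with at least two siblings.

Unless stated otherwise, every DAG below is bow-free and semi-Markovian.

**Definition 2.** Given finite domains for $\mathbf X_O$, the *model* $\mathcal M(G)$ is the set of margins over $\mathbf X_O$ of the Bayesian networks with structure $G$, the latent domains being arbitrary finite sets. The *log-likelihood score* of a dataset $\mathbf D$ is
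$$LL(G\mid\mathbf D)=\max_{P\in\mathcal M(G)}\ \sum_{\mathbf x\in\mathbf D}\log P(\mathbf x).$$

Let $d$ be the number of joint values of $\mathbf X_O$. A distribution of $\mathcal M(G)$ is a mixture of its conditional distributions given any one confounder. By Carathéodory's theorem, $d$ values per confounder therefore suffice (Rosset et al., 2018). Hence $\mathcal M(G)$ is compact and the maximum is attained. The BIC score subtracts $\frac12\log|\mathbf D|$ times the dimension of the model, which is at most $d$.

Let $P_{\mathbf D}$ be the empirical distribution of $\mathbf D$. The score $LL(G\mid\mathbf D)$ is at most that of a complete DAG, with equality exactly when $P_{\mathbf D}\in\mathcal M(G)$. The simplest question about the score is thus the following.

**Definition 3.** For a fixed $G$, the problem $\mathrm{FIT}(G)$ takes as input the observed domains, listed value by value, and a dataset $\mathbf D$, listed record by record. It asks whether $P_{\mathbf D}\in\mathcal M(G)$.

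This is also called the causal compatibility problem. The class $\exists\mathbb R$ contains the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE, and is generally believed to be larger than NP (Schaefer et al., 2024). We use the following result.

**Theorem (Abrahamsen et al., 2022).** *The problem ETR-INV is $\exists\mathbb R$-complete. It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$.*

When confounders do not overlap, compatibility can be written as linear programs over response functions (Balke and Pearl, 1997; Sachs et al., 2026). In general one uses polynomial programs (Zhang et al., 2022) or a convergent hierarchy of linear relaxations (Navascués and Wolfe, 2020). Other work studies which latent-variable DAGs have the same model, or the model of a DAG without latent variables (Henson et al., 2014; Evans, 2016, 2023; Khanna et al., 2023; Ansanelli et al., 2025). One may also keep only the conditional independences of $G$ (Evans and Richardson, 2014). This generally gives a larger model, which is not our subject.

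As for lower bounds, the DAG $C\to A\leftrightarrow B\leftarrow D$ is Bell's scenario, whose NP-completeness is known in substance (Pitowsky, 1991; Avis et al., 2004). Hardness for $\exists\mathbb R$ is known for probabilistic and causal logics (Mossé et al., 2024; Bläser et al., 2025), where the input is a formula about an unbounded number of variables. It is also known for nonnegative matrix factorization (Shitov, 2016), where the size of a latent domain is prescribed. In $\mathrm{FIT}(G)$ the whole distribution is given, the graph is fixed, and the latent domains are free.

## 3 A Trichotomy for Fitting Latent Confounders

Some confounders have no effect on complexity. Gonzales and Valizadeh (2024, Proposition 2) show that a confounder which is the only parent of a node can be replaced by an arc without changing the $d$-separations. The version below, which preserves the whole model, is a special case of rules due to Henson et al. (2014) and Evans (2016).

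**Proposition 1.** *Suppose that $B$ is the only sibling of $A$ and that $\mathbf{Pa}(A)\subseteq\mathbf{Pa}(B)$. Replacing $L_{AB}$ by the arc $A\to B$ gives a bow-free semi-Markovian DAG with the same model.*

A DAG is *pruned* if this rule applies nowhere.

> **Algorithm 1: Classifying a DAG.**
> 1. While Proposition 1 applies to some pair $(A,B)$, replace $L_{AB}$ by $A\to B$.
> 2. If no confounder remains, return Class 0.
> 3. If there is no hub, return Class 1.
> 4. Otherwise, return Class 2.

**Theorem 1.** *Let $G$ be a fixed bow-free semi-Markovian DAG, classified by any run of Algorithm 1.*

- *In Class 0, $\mathrm{FIT}(G)$ is solvable in polynomial time, and $LL(G\mid\mathbf D)$ is the ordinary log-likelihood score of the pruned DAG.*
- *In Class 1, $\mathrm{FIT}(G)$ is NP-complete.*
- *In Class 2, $\mathrm{FIT}(G)$ is $\exists\mathbb R$-complete.*

| DAG | $\mathrm{FIT}(G)$ |
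|---|---|
| $A\leftrightarrow B\leftrightarrow C$ | polynomial |
| $C\to A\leftrightarrow B\leftarrow D$ | NP-complete |
| $A\leftrightarrow B\leftrightarrow C\leftrightarrow D$ | NP-complete |
| $A\leftrightarrow B\leftrightarrow C\leftrightarrow D\leftrightarrow E$ | $\exists\mathbb R$-complete |
| $A\leftrightarrow B\leftrightarrow C\leftrightarrow A$ | $\exists\mathbb R$-complete |

*Table 1: Some instances of Theorem 1.*

The main work concerns Class 2. A hub $H$ reads two independent confounders, so the probabilities of its values involve products of unknown numbers. Two difficulties arise. First, we must force $H$ to use its confounders as intended. Second, the reduction must write down the *entire* observed distribution without knowing the solution of the equations it encodes.

For the first difficulty, two siblings of $H$ check its value by answering questions that $H$ cannot foresee. For the second, we split every hidden bit into two random shares, as in zero-knowledge proofs, and let each answer reveal one share only. The next definition separates this mechanism from the graph.

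**Definition 4.** A *test* consists of two disjoint nonempty finite sets of questions $I,J$ and, for each $(i,j)\in I\times J$, a distribution $Q_{ij}$ of a *message* $m$ and two *answers* $a,b$. The law of $(m,a)$ must not depend on $j$, and that of $(m,b)$ must not depend on $i$. Probabilities are rational, with a common denominator written in unary. An answer to a question is *compatible* with $m$ if the pair has positive probability for that question.

A *strategy* consists of independent finite random variables $\lambda,\mu$, answers $a_i(\lambda)$ and $b_j(\mu)$, and a message $m$ drawn from a law depending on $(\lambda,\mu)$. It is *perfect* if $(m,a_i,b_j)$ has law $Q_{ij}$ for all $i,j$. It is *valid* if all its answers are always compatible with its message.

**Proposition 2.** *From an instance of ETR-INV one can compute a test in polynomial time such that:*

- *if the instance is solvable, the test has a perfect strategy;*
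- *if the test has a valid strategy whose message has the prescribed law, the instance is solvable.*

It remains to run such a test inside an arbitrary pruned DAG with a hub. Let $A$ be a sibling of a hub $H$. A *witness* of $A$ is a parent or sibling $Z\neq H$ of $A$ that is neither a parent nor a sibling of $H$. Witnesses will supply the questions.

**Proposition 3.** *A pruned DAG with a hub has a hub $H$ with two siblings $A,B$ in one of the following configurations.*

- ***Type 1.*** *$A\leftrightarrow B$.*
- ***Type 2.*** *$A\to B$, and $A$ has a witness $Z$ with $B\notin\mathbf{Pa}(Z)$.*
- ***Type 3.*** *No arc or confounder joins $A$ and $B$, and they have witnesses $Z$ and $Z'$. Either $Z=Z'$, or all of the following hold: $Z$ is not a witness of $B$, $Z'$ is not a witness of $A$, and neither $A\leftrightarrow Z\leftarrow B$ nor $B\leftrightarrow Z'\leftarrow A$ occurs.*

**Proposition 4.** *Let $G$ be pruned, with a hub. There are a constant $\kappa$ and a polynomial-time map from tests to datasets $\mathbf D$ such that:*

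- *(a) if the test has a perfect strategy, then $P_{\mathbf D}\in\mathcal M(G)$;*
- *(b) if $P_{\mathbf D}\in\mathcal M(G)$, the test has a valid strategy whose message has the prescribed law;*
- *(c) if $P_{\mathbf D}$ is within total variation distance $|\mathbf D|^{-\kappa}$ of $\mathcal M(G)$, the test has a valid strategy in which every message of positive prescribed probability occurs.*

The use of a confounder as a source of questions, in Type 1 and when a witness is a sibling, follows an idea of Fritz (2012). Propositions 2 and 4 give the hardness in Class 2. The next result gives that of Class 1, with a gap that also holds in Class 2.

**Proposition 5.** *Let $G$ be pruned, with at least one confounder. There are a constant $\kappa$ and a polynomial-time map from undirected graphs $\Gamma$ to datasets $\mathbf D$ with the following property. If $\Gamma$ is 3-colorable, then $P_{\mathbf D}\in\mathcal M(G)$. Otherwise the total variation distance from $P_{\mathbf D}$ to $\mathcal M(G)$ exceeds $|\mathbf D|^{-\kappa}$.*

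The matching upper bounds follow from standard arguments.

**Proposition 6.** *$\mathrm{FIT}(G)$ belongs to $\exists\mathbb R$. If $G$ has no hub, it belongs to NP.*

## 4 Consequences for Scoring

A learning algorithm might be content with approximate scores. However, these remain intractable even with an error almost linear in the number of records.

**Theorem 2.** *Fix a bow-free semi-Markovian DAG $G$ of Class 1 or 2, and $\varepsilon\in(0,1)$. Given the observed domains and a dataset of $N$ records, it is NP-hard to approximate its log-likelihood score, or its BIC score, within an additive error $N^{1-\varepsilon}$. In Class 2, deciding whether the maximized likelihood reaches a given rational threshold is $\exists\mathbb R$-complete.*

The theorem concerns every algorithm, whether based on EM, on relaxations or on anything else. It gives a reason for restricting the search to confounder-free DAGs, as Gonzales and Valizadeh do. Theorem 1 further shows that, unless $\mathrm{NP}=\exists\mathbb R$, an exact fit in Class 2 cannot in general be certified in polynomial time. There is also a consequence that needs no complexity assumption.

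**Corollary 1.** *For every pruned DAG with a hub, there is a dataset that the DAG fits exactly, but only with irrational probabilities, whatever the finite latent domains.*

The lower bounds use at most five observed nodes and keep the others constant. They therefore extend to every DAG with parentless latent variables that induces a graph of Class 1 or 2 on some set of observed nodes.

## 5 Conclusion and Perspectives

We have classified all bow-free semi-Markovian DAGs by the complexity of fitting discrete data, when observed domains may grow and latent domains are unrestricted. One pruning rule accounts for all the tractable cases, unless P = NP. A single shared child then separates the NP-complete cases from the $\exists\mathbb R$-complete ones.

These are worst-case results about the likelihood of the full model. They do not exclude efficient methods for bounded domains, or consistent learning from conditional independences.

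The classification does not cover arcs between siblings or confounders with more than two children. Both require further pruning rules. A first case to settle is the three-variable DAG in which $H$ is both a parent and a sibling of two non-adjacent nodes. There the checking nodes see the message, so the argument of Proposition 4 does not apply.

# Supplementary Material

## A Proofs

Every Bayesian network with structure $G$ can be written as $X=f_X(\mathbf{Pa}(X),\Lambda_X)$ for $X\in\mathbf X_O$. The set $\Lambda_X$ contains the confounders of $X$ and a private disturbance. We call all these variables *noises*, and such a system a *realization*. Noises are independent and finite, and we discard their values of probability zero. For $X\ne Y$, the sets $\Lambda_X$ and $\Lambda_Y$ are disjoint unless $X\leftrightarrow Y$.

A *world* assigns a value to every noise, and thereby an *output* to every observed node. Every world has positive probability, so its outputs lie in the support of the generated distribution.

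All our datasets have at least two records and are constant outside a set $\mathbf U$ of observed nodes. Let $G[\mathbf U]$ be obtained by deleting the other observed nodes, a confounder left with one child being merged into its disturbance. Such a dataset is fitted by $G$ if and only if its restriction is fitted by $G[\mathbf U]$: replace the mechanisms outside $\mathbf U$ by constants.

**Lemma 1.** *For each $k$ there is a constant $C$ with the following property. Consider $n\ge2$, a realization with $k$ noises, a set $\mathcal B$ of worlds of probability at most $n^{-C}$, and at most $n$ events. One can give the noises new independent laws, on subsets of their values, so that $\mathcal B$ becomes impossible and the probability of each event changes by at most $1/n$.*

*Proof.* Draw $M=3kn^3$ independent values of each noise and use their empirical law. Each of the $M^k$ resulting worlds has the original law. So one of them lies in $\mathcal B$ with probability at most $M^kn^{-C}$, which is at most $1/3$ for a suitable $C$.

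Two of these worlds are independent unless they share a draw, which happens for a fraction at most $k/M$ of the pairs. Hence the new probability of an event has the old one as its mean, and has variance at most $k/M$. By Chebyshev's inequality, some event changes by more than $1/n$ with probability at most $kn^3/M=1/3$. ∎

**Corollary 2.** *For each $t\ge1$ there is $\kappa$, depending only on $t$ and $G$, with the following property. Let $\mathbf D$ have $N\ge 2$ records and be constant outside $\mathbf U$. If $P_{\mathbf D}$ is within distance $N^{-\kappa}$ of $\mathcal M(G)$, then some realization of $G[\mathbf U]$ has exactly the support of $P_{\mathbf D}$ and is within distance $N^{-t}$ of it.*

*Proof.* Making the nodes outside $\mathbf U$ constant changes the distribution by at most $N^{-\kappa}$. Apply Lemma 1 with $n=N^{t+2}$, taking for $\mathcal B$ the worlds whose outputs are not in $\mathbf D$, and one event per distinct record. For large $\kappa$, the probability of each record ends up within $N^{-t-1}$ of its frequency, which is at least $1/N$. ∎

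### Proof of Proposition 1

A directed path from $B$ to $A$ would pass through a parent of $A$, hence of $B$. So the new arc creates no cycle, and the graph clearly remains bow-free.

Sum $L_{AB}$ out of the product of its own table and those of $A$ and $B$. The result factors as a conditional law of $A$ given $\mathbf{Pa}(A)$, times a conditional law of $B$ given $A$, $\mathbf{Pa}(B)$ and the other confounders of $B$. This is a network on the new graph.

Conversely, given a realization of the new graph, let $L_{AB}$ be the disturbance of $A$. Then $B$ can recompute $A$ from $L_{AB}$ and $\mathbf{Pa}(A)\subseteq\mathbf{Pa}(B)$. ∎

### Proof of Proposition 2

**An intermediate problem.** A *block system* has a set of left blocks and a set of right blocks. For each left block $g$ and right block $h$, it has a list of *labels*. A label has a mass, and a pattern that prescribes some bits of two vectors $k,l\in\{0,1\}^5$. The masses in a list sum to 1.

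A *solution* gives each block a law on $\{0,1\}^5$, subject to the following condition for each pair $(g,h)$. When $k$ and $l$ are drawn independently from the laws of $g$ and $h$, one can choose a label, as a random function of $(k,l)$, whose pattern always holds and whose law is given by the masses.

By default, a list has one label with an empty pattern. We use two other kinds of lists.

*Pins.* To prescribe the joint law of some bits of a block, create a new block on the other side. For this pair, list the values of those bits as patterns, with the desired probabilities as masses. The patterns are disjoint, so the condition holds exactly when the bits have that law.

A *quantity* of a block is a number $\Pr(s=s'=1)$, where $s$ and $s'$ are bits of the block or their negations, each pinned to be fair. It lies in $[0,1/2]$ and also equals $\Pr(s=s'=0)$.

*Products.* Let $u=\Pr(s=s'=1)$ be a left quantity, $v=\Pr(t=t'=1)$ a right quantity, and $0<c\le 1/4$. Give the pair of blocks the following list.

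| Pattern | Mass |
|---|---|
| $s=t=1$ | $1/4-c/2$ |
| $s'=t'=1$ | $1/4-c/2$ |
| $s=s'=t=t'=0$ | $c$ |
| empty | $1/2$ |

The union of the first two patterns has probability $1/2-uv$, so the condition forces $uv\le c$. The third pattern has probability $uv$, so it forces $uv\ge c$. Conversely, let $uv=c$. Assign each of the first three patterns to its label, sharing the overlap of the first two equally, and assign the rest to the last label. The list thus expresses exactly $uv=c$.

**Encoding ETR-INV.** A *simple block* has two bits, each pinned to be fair. It carries a quantity $w$, which may be any number in $[0,1/2]$. Negating one bit gives a second quantity $\bar w=1/2-w$.

Let $v,w$ be quantities of different right blocks. To impose $w=\theta v$, create a left simple block with quantity $u$, and require $uv=1/24$ and $uw=\theta/24$. This *link* implies $w=\theta v$. It can be satisfied whenever that equation holds and $v\ge1/12$.

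For each variable $x$, create a right simple block with quantity $v_x$, and read $x$ as $4v_x$. Create a left simple block with quantity $u$ and require $uv_x=1/16$. This is possible exactly when $x\in[1/2,2]$. Each equation is then encoded with new blocks.

*Equation $x=1$.* Pin the two bits of the block of $x$ to be jointly uniform.

*Equation $x+y=z$.* Create a right block with bits $s,s_1,\dots,s_4$. Pin $s$ to be fair. Pin $(s_1,\dots,s_4)$ to be uniform on the six vectors satisfying $s_1+s_2=s_3+s_4$. Each $s_e$ is then fair, and the quantities $w_e=\Pr(s=s_e=1)$ satisfy $w_1+w_2=w_3+w_4$. Use links to impose
$$w_1=x/3,\qquad w_2=y/3,\qquad w_3=w_4=z/6 .$$
This forces $x+y=z$. Conversely, if $x+y=z$ in $[1/2,2]$, then $1\le z\le2$ and $|x-y|\le1$. Give the event $s=1$ the following joint probabilities with the six vectors:
$$1111:\ \frac{z-1}{6},\qquad 0000:\ \frac{2-z}{6},\qquad 1010,\,1001:\ \frac{1+x-y}{12},\qquad 0110,\,0101:\ \frac{1-x+y}{12}.$$
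They lie in $[0,1/6]$, sum to $1/2$, and give the required quantities.

*Equation $xy=1$.* Create two right simple blocks with quantities $w,w'$, and links $w=\frac23v_x$ and $w'=\frac34\bar w$. Then $\bar w=(3-x)/6$, and the quantity $t_x=\bar w'$ equals $(1+x)/8$. Build $t_y=(1+y)/8$ in the same way. Create a left simple block with quantity $u$ and require $u\,t_x=\bar u\,t_y=1/16$. Since $u+\bar u=1/2$, this is possible exactly when
$$\frac1{1+x}+\frac1{1+y}=1,$$
that is, when $xy=1$.

For variables in $[1/2,2]$, all these quantities lie in $[0,1/2]$, and every link starts from a quantity that is at least $1/8$. No pair of blocks receives more than one list. The block system is therefore solvable if and only if the instance is. Its masses come from a fixed finite set of rationals.

**The test.** Let $I$ and $J$ be two copies of $\{1,2\}$. Define $Q_{ij}$ as follows. Draw $g$ and $h$ uniformly and independently, and draw a label $\beta$ of $(g,h)$ according to the masses. Draw $\sigma_i,\tau_j\in\{0,1\}^5$ uniformly and independently. The answers are $a=(g,\sigma_i)$ and $b=(h,\tau_j)$.

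On the bits prescribed by $\beta$, define $\sigma_{3-i}$ and $\tau_{3-j}$ so that $(\sigma_1\oplus\sigma_2,\ \tau_1\oplus\tau_2)$ satisfies the pattern. The message consists of $g,h,\beta$ and the restrictions of $\sigma_1,\sigma_2,\tau_1,\tau_2$ to those bits. The restrictions are uniform among those satisfying the pattern, whatever $i$ and $j$. So this is a test, and it has polynomial size.

Suppose that the block system has a solution. Let $\lambda=(g,\sigma_1,\sigma_2)$, where $g$ and $\sigma_1$ are uniform, $k$ is drawn from the law of $g$, and $\sigma_2=\sigma_1\oplus k$. Define $\mu=(h,\tau_1,\tau_2)$ likewise. Choose $\beta$ from $(g,h,k,l)$ as the solution allows, and form the message and answers as above. For any $i,j$, the pair $(\sigma_i,\tau_j)$ is uniform and independent of $(g,h,k,l,\beta)$. The strategy is therefore perfect.

Conversely, take a valid strategy whose message has the prescribed law. The answers $a_1(\lambda),a_2(\lambda)$ name the same block $g$ as the message, and they define $k=\sigma_1\oplus\sigma_2$. Thus $(g,k)$ is a function of $\lambda$. Likewise $(h,l)$ is a function of $\mu$. Given $(g,h)$, the vectors $k$ and $l$ are independent, with laws depending only on $g$ and on $h$ respectively. The label has the prescribed masses, and its pattern holds by validity. These laws form a solution. ∎

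### Proof of Proposition 3

Assume that no three nodes are pairwise siblings, since otherwise Type 1 occurs. Fix a topological order. Call a hub *chained* if its earliest sibling is a parent of another of its siblings.

We first make an observation. Let $A$ be a sibling of a hub $H$. Suppose that $A$ has no witness, and no parent among the siblings of $H$. Then every parent or sibling of $A$, other than $H$, is a parent of $H$. In particular $\mathbf{Pa}(A)\subseteq\mathbf{Pa}(H)$. As the DAG is pruned, $A$ has a second sibling. So $A$ is a hub whose earliest sibling is a parent of $H$, and $A$ is chained.

Suppose that a chained hub exists. Choose one, $H$, with earliest sibling $A$, that minimizes the sum of the positions of $H$ and $A$. By the observation and minimality, $A$ has a witness $Z$. Let $B$ be a sibling of $H$ with $A\to B$.

Suppose instead that no hub is chained. Let $A,B$ be the two earliest siblings of any hub $H$. No arc or confounder joins them, so neither has a parent among the siblings of $H$. By the observation, they have witnesses $Z,Z'$. Choose $Z=Z'$ if possible.

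We now have Type 2 or Type 3, unless $A\leftrightarrow Z\leftarrow B$ occurs, or its mirror image in the second case. (In the first case, $B\to Z\to A$ would close a cycle.) So assume $A\leftrightarrow Z\leftarrow B$, and take $A$ as the hub, with siblings $H$ and $Z$. The node $B$ is neither a parent nor a sibling of $A$, so it is a witness of both. As $Z$ was a witness relative to $H$, either $H\to Z$ or nothing joins $H$ and $Z$. The first case is Type 2, because $Z\notin\mathbf{Pa}(B)$. The second is Type 3 with a common witness. ∎

### Proof of Proposition 4

Let $\mathbf U$ be the set of nodes of a configuration given by Proposition 3. We work in $G[\mathbf U]$, where $H$ has no observed parent. In each case we define a distribution $P$ whose denominator is polynomial in the size of the test, and take $\mathbf D$ with $P_{\mathbf D}=P$. For (a), we always put the variables $\lambda$ and $\mu$ of a perfect strategy in $L_{HA}$ and $L_{HB}$.

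For (b) and (c), consider a realization with the same support as $P$. In (b) we take one that generates $P$, and in (c) one given by Corollary 2. Say that $A$ is *committed* if, for each value $\ell$ of $L_{HA}$ and each $i$, some answer $a_i(\ell)$ is compatible with the message of every world where $L_{HA}=\ell$. Define the same for $B$. If both are committed, then $\lambda=L_{HA}$ and $\mu=L_{HB}$ give the required valid strategy.

Either of the following conditions, holding for all $i$, commits $A$. The same is true of $B$.

- **(α)** $A$ has no observed parent, its output displays the question, and for each $\ell$ some world has $L_{HA}=\ell$ and question $i$.
- **(β)** There is a value $\pi$ of the observed parents of $A$, specifying question $i$, such that every value of $\Lambda_H\cup\Lambda_A$ extends to a world where these parents output $\pi$.

Under (α), take the answer in that world. It does not change when the noises outside $\Lambda_A$ vary, so it is compatible with every message possible with $\ell$. Under (β), fix $\Lambda_A\setminus\{L_{HA}\}$ arbitrarily and take the answer of $A$ to $\pi$. It appears in some world with each of these messages.

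Questions will always be independent of the output of $H$ under $P$. Since $\Lambda_Z\cap\Lambda_H=\emptyset$ for a witness $Z$, the support of $P$ then gives:

- **(∗)** If $Z$ has no observed parent other than $H$, then for every value of $\Lambda_H$, each possible output of $Z$ is produced by some value of $\Lambda_Z$.

In Types 1 and 2 there is one question $q$. It belongs to $I$ or $J$ with probability $1/2$ each and is uniform within that set. The pair $(m,a)$ if $q\in I$, or $(m,b)$ if $q\in J$, has the law given by the test.

**Type 1.** Let $H$ output $m$, and let $A$ and $B$ output $q$. In addition, $A$ outputs $a$ when $q\in I$, and $B$ outputs $b$ when $q\in J$. For (a), put $q$ in $L_{AB}$.

Conversely, $q$ is a function both of $\Lambda_A$ and of $\Lambda_B$, hence of $L_{AB}$ alone. So (α) commits $A$ and $B$.

**Type 2, ordinary case.** Assume that $H\to Z$, $Z\to A$ and $Z\leftrightarrow B$ do not all hold. Use the outputs of Type 1, and let $Z$ output $q$. For (a), $A$ obtains $q$ from $Z$ or from $L_{ZA}$, and passes it to $B$. For the converse, note that (∗) applies.

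Suppose that $Z\leftrightarrow A$. Then $A$ has no observed parent, so (∗) gives (α) for $A$. Moreover $q$ is a function of $\Lambda_A$, and it takes every value for each value of $L_{HA}$. The set $\Lambda_A$ meets $\Lambda_H\cup\Lambda_B$ only in $L_{HA}$. When $q=j$, the observed parents of $B$ output just $j$. This gives (β) for $B$.

Suppose that $Z\to A$. Then $\Lambda_Z$ is disjoint from $\Lambda_H\cup\Lambda_A$, so (∗) gives (β) for $A$. The same holds for $B$ if it is not a sibling of $Z$. If it is, then $H$ is not a parent of $Z$, and $q$ is a function of $\Lambda_Z$. Fix $\Lambda_Z$ so that $q=j$, and fix the remaining noises of $B$ other than $L_{HB}$. The answer of $B$ then depends only on $L_{HB}$, while $\Lambda_H$ is unrestricted. So $B$ is committed.

**Type 2, exceptional case.** Now $H\to Z\to A\to B$ and $Z\leftrightarrow B$. Here $Z$ could inform $B$ about $m$ by choosing $q$ according to $m$ and $L_{ZB}$. We prevent this by using up that channel with an independent fair bit $r$.

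Let $H$ output $(m,r)$ and let $Z$ output $q$. If $q=i$, then $A$ outputs $(i,a,r)$ and $B$ outputs a blank $\bot$. If $q=j$, then $A$ outputs $\bot$ and $B$ outputs $(j,b,r)$.

For (a), put $r$ in $L_{HA}$ and a uniform pair $(r',j)$ in $L_{ZB}$. The node $Z$ outputs $j$ if $r'=r$, and a uniform $i$ otherwise. When $B$ sees a blank, it outputs $(j,b_j,r')$.

Conversely, (∗) gives (β) for $A$ as before. The same argument shows that $r$ is a function of $L_{HA}$. The only observed parent of $B$ is $A$. Let $r'$ be the last component of $f_B(\bot,\Lambda_B)$, or $0$ if this is a blank. Then $r'$ is independent of $r$, and $q\in J$ implies $r'=r$. We claim that we may assume
$$q\in J\iff r'=r\quad\text{in every world.}\tag{1}$$
In (b), both events have probability $1/2$, so (1) holds. In (c), with $N=|\mathbf D|$ and $t$ as in Corollary 2, both probabilities are within $N^{-t}$ of $1/2$. The worlds violating (1) thus have probability at most $2N^{-t}$. For a large constant $t$, Lemma 1 with $n=N^2$ removes them and preserves the support.

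Fix $j$ and a value $\ell$ of $L_{HB}$. By (∗), some world has $L_{HB}=\ell$, $r=0$ and $q=j$. Keep its value of $\Lambda_B$, for which $r'=0$. By (1), in every world with this value and with $r=0$, the node $B$ sees a blank and gives the same answer to $j$. So $B$ is committed once $L_{HA}$ is conditioned on $r=0$. This conditioning keeps the noises independent. It preserves the law of $m$ in (b), and its support in (c).

**Type 3.** Draw $i$ and $j$ uniformly and independently, then $(m,a,b)$ from $Q_{ij}$. The nodes $H,A,B,Z,Z'$ output $m$, $(i,a)$, $(j,b)$, $i$ and $j$ respectively. If $Z=Z'$, this node outputs $(i,j)$. Part (a) is immediate.

For the converse, it suffices by symmetry to commit $A$, whose only possible observed parent is $Z$. Fix $i$ and some $j_0\in J$. We claim that every value of $\Lambda_H\cup(\Lambda_A\setminus\Lambda_Z)$ extends to a world where $Z$ outputs $i$, or $(i,j_0)$ if $Z=Z'$. This gives (α) if $Z\leftrightarrow A$, and (β) if $Z\to A$.

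If $Z$ has no observed parent other than $H$, which includes the case $Z=Z'$, the claim is (∗). Otherwise there are two cases.

*$A$ is not a parent of $Z'$.* Then $A$ is a parent of none of $H,B,Z,Z'$. Take any world $\omega$ with the prescribed values. Under $P$, the question $i$ is independent of $(m,j,b)$. So some world $\omega'$ has question $i$ and the same outputs as $\omega$ at $H,B,Z'$. In $\omega$, replace $\Lambda_Z$ by its value in $\omega'$, and do the same for $\Lambda_{Z'}$ if $Z'\to B$. This changes neither the prescribed values nor $\Lambda_B$.

If $Z'\leftrightarrow B$, the output $(j,b)$ is a function of $\Lambda_B$, so $H,B,Z'$ keep their outputs. If $Z'\to B$, they keep them by induction along a topological order: $H$ and $B$ receive the same inputs as in $\omega$, and $Z$ and $Z'$ the same as in $\omega'$. In both cases $Z$ outputs $i$.

*$A$ is a parent of $Z'$.* The conditions of Type 3 force $Z'\to B$. Together with acyclicity, they exclude $B\to Z$. Hence $Z'\to Z$, and so $Z\leftrightarrow A$. Also $Z'$ has no sibling in $\mathbf U$, and its observed parents are among $H,A$.

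The prescribed values determine $m$. Choose $\Lambda_Z$ from a world with message $m$ and questions $(i,j_0)$. The output of $A$ is now determined. Under $P$, the question $j$ is independent of the outputs of $H$ and $A$, so we can choose $\Lambda_{Z'}$ to make $Z'$ output $j_0$. Then $Z$ outputs $i$. ∎

### Proof of Proposition 5

We adapt a two-prover zero-knowledge protocol for 3-coloring (Crépeau et al., 2020; Alikhani et al., 2021). We may assume that $\Gamma$ has an edge. A question is a pair $(e,s)$, with $e$ an edge and $s\in\{0,1\}$. An answer gives an element of $\mathbb Z_3$ to each endpoint of $e$. For questions $i=(e,s)$ and $j=(e',s')$, let $R_{ij}$ be uniform on the pairs of answers such that:

- if $s=s'$, the answers agree on common endpoints;
- if $s\ne s'$ and $e=e'$, the sum of the answers differs at the two endpoints.

Each answer alone is uniform.

If $\Gamma$ is 3-colorable, permute the colors of a proper coloring at random to get $\chi$. Give each vertex $v$ an independent uniform $\sigma_0(v)\in\mathbb Z_3$, and set $\sigma_1=\chi-\sigma_0$. Answer $(e,s)$ by the restriction of $\sigma_s$ to $e$. Two answers reveal $\chi$ on at most one vertex or one edge, and their law is $R_{ij}$.

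Conversely, suppose that two functions $a,b$ satisfy
$$R_{ij}(a(i),b(j))>0\quad\text{for all }i,j.\tag{2}$$
By the first condition, they are the restrictions of two maps $\sigma_0,\sigma_1$ on the vertices. By the second, $\sigma_0+\sigma_1$ is a proper coloring.

**If $G$ has a hub.** Consider the following test. The set $I$ is the set of questions above, and $J$ is a singleton. The message is $(j,b)$ with $j$ uniform, the first answer is $a$ with $(a,b)\sim R_{ij}$, and the second answer is $j$. A coloring gives a perfect strategy, with $\lambda=(\sigma_0,\sigma_1)$ and $\mu=j$.

In a valid strategy, $j$ is a function of $\mu$. If every message occurs, then for a fixed $\lambda$ every $j$ occurs, in some message $(j,b(j))$. Taking $a(i)=a_i(\lambda)$ gives (2). Proposition 4(a) and (c) conclude this case.

**If $G$ has no hub.** Take siblings $A,B$. As $G$ is pruned, there are $Z\in\mathbf{Pa}(A)\setminus\mathbf{Pa}(B)$ and $Z'\in\mathbf{Pa}(B)\setminus\mathbf{Pa}(A)$. Neither is a sibling of $A$ or $B$. On $\mathbf U=\{Z,Z',A,B\}$, let $P$ be the law of $(i,j,a,b)$, with $i,j$ uniform and independent and $(a,b)\sim R_{ij}$. A coloring gives a realization with $L_{AB}=(\sigma_0,\sigma_1)$.

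Conversely, Corollary 2 gives a realization with the support of $P$. Fix $\Lambda_A\cup\Lambda_B$. The mechanisms of $A$ and $B$ become functions $a(i)$ and $b(j)$. Given $i,j$, we construct a world with outputs $(i,j,a(i),b(j))$, one node at a time in topological order.

Nothing is needed at $A$ or $B$. At $Z$, the earlier nodes are among $Z'$ and $B$, and these are jointly independent of $Z$ under $P$. So some world has the current outputs at the earlier nodes and has $Z=i$. Adopt its values of $\Lambda_Z\cup\Lambda_{Z'}$. Each earlier node receives the same inputs as in one of the two worlds, so it keeps its output, and $Z$ outputs $i$. The step at $Z'$ is symmetric. This proves (2). ∎

### Proof of Proposition 6

Give each confounder $d$ values. As $G$ is fixed, $d$ is polynomial in the size of the input. The condition $P_{\mathbf D}\in\mathcal M(G)$ is then a system of polynomial size in the entries of the probability tables. This proves membership in $\exists\mathbb R$.

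If $G$ has no hub, partition $\mathbf X_O$ into pairs of siblings and single nodes. For a part $\Delta$, the noises select one *response function* per node of $\Delta$, from its observed parents to its values. These selections are independent across parts, and any joint law within a part can be realized. Let $q_\Delta(\mathbf x)$ be the probability that the response functions of $\Delta$ agree with $\mathbf x$. The generated distribution is $\prod_\Delta q_\Delta$.

Fix a topological order. The generated distribution equals $P_{\mathbf D}$ if and only if
$$q_\Delta(\mathbf x)=\prod_{X\in\Delta}P_{\mathbf D}(x_X\mid\mathbf x_{<X})\qquad\text{for all }\Delta\text{ and all }\mathbf x\in\mathbf D.\tag{3}$$
This is the factorization of Tian and Pearl (2002). For necessity, factor the probability of each initial segment of $\mathbf x$ over the parts and take successive ratios. For sufficiency, (3) gives each record its frequency, and these sum to 1.

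For each $\Delta$, equation (3) and normalization impose at most $|\mathbf D|+1$ linear equations on the law of the response functions. If there is a nonnegative solution, there is one with at most $|\mathbf D|+1$ nonzero weights. We guess these functions, each of polynomial size, and solve the resulting linear program. ∎

### Proof of Theorem 1

By Proposition 1 we may assume that $G$ is pruned. In Class 0 it has no confounder, and it fits $\mathbf D$ exactly when $P_{\mathbf D}(\mathbf x)=\prod_XP_{\mathbf D}(x_X\mid\mathbf x_{\mathbf{Pa}(X)})$ for every record. Class 1 follows from Propositions 5 and 6. In Class 2, Propositions 2, 4(a) and 4(b) reduce ETR-INV to $\mathrm{FIT}(G)$, and Proposition 6 gives membership. ∎

### Proof of Theorem 2

Take the dataset given by Proposition 5 for the pruned DAG. Let $N_0$ be its size, $E$ its entropy, and $\delta=N_0^{-\kappa}$. Repeat all records equally often to reach a size $N$ such that $N^\varepsilon\delta^2\ge2$ and $\frac d2\log N\le N^{1-\varepsilon}$. A polynomial $N$ suffices.

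If $\Gamma$ is 3-colorable, the log-likelihood score is $-NE$. Otherwise, by Pinsker's inequality, it is at most
$$-NE-2N\delta^2\le-NE-4N^{1-\varepsilon}.$$
The BIC penalty lies between $0$ and $N^{1-\varepsilon}$. An approximation of either score within $N^{1-\varepsilon}$ therefore decides 3-colorability.

For the last statement, the system in the proof of Proposition 6 can require $\prod_{\mathbf x\in\mathbf D}P(\mathbf x)\ge\theta$ instead of an exact fit. So the threshold problem is in $\exists\mathbb R$. With $\theta=\prod_{\mathbf x\in\mathbf D}P_{\mathbf D}(\mathbf x)$, which has polynomially many digits, it is $\mathrm{FIT}(G)$. ∎

### Proof of Corollary 1

Apply Propositions 2 and 4 to the system $z=1$, $y+z=x$, $xy=1$. Its only solution in $[1/2,2]$ has $x=(1+\sqrt5)/2$. The resulting dataset is fitted exactly. In any network that fits it, the proofs of these propositions express $x/4$ as a conditional probability of two events determined by $L_{HB}$. Hence some value of $L_{HB}$ has an irrational probability. ∎
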